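\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\cH{\mathcal H}
\def\NHTP{\texttt{NHTP}}
\def\Diag{{\rm Diag}}
\def\supp{{\rm supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Newton Hard-Thresholding Pursuit for Sparse LCP\\ Converges for Every Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Shang, Pan and Li treat the sparse linear complementarity problem (LCP) by applying Newton hard-thresholding pursuit to a merit function $f_r$, $r\ge2$. Their convergence theorem needs a positive semidefinite P$_s$-matrix and, for the whole sequence to converge, an invertible Hessian. We remove these assumptions. For every LCP and every sparse starting point, the unmodified method with a small thresholding parameter generates a sequence of finite length that converges to a stationary point. The level sets, and the Hessians on them, may be unbounded. When the limit solves the LCP, the error is $O(k^{-1/(2r-2)})$, and this order is sharp. For $r=2$ the convergence is quadratic at regular limits. For $r=2$ and diagonally dominant Z-matrices, the limit is the solution once $s$ exceeds a dimension-free multiple of its sparsity. We also show that the local optimality asserted in the earlier theorem can fail.
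\end{abstract}

\noindent\textbf{Key words.} Sparse LCP, Newton hard-thresholding pursuit, {\L}ojasiewicz inequality, unbounded level sets

\noindent\textbf{AMS subject classifications.} 90C33, 90C26, 90C30

\section{Introduction}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, write $y:=Mx+q$. The linear complementarity problem (LCP) \cite{CPS} asks for $x\in\R^n$ with
\[
x\ge0,\qquad y\ge0,\qquad \ip{x}{y}=0 .
\]
In the sparse LCP, $x$ must also belong to $S:=\{x\in\R^n:\|x\|_0\le s\}$, where $1\le s\le n$ and $\|x\|_0$ is the number of nonzero entries. Zhou, Shang, Pan and Li \cite{ZSPL} fix a real number $r\ge2$ and pass to the model
\begin{equation}\label{model}
\min_{x\in S}\ f_r(x):=\sum_{i=1}^n\phi_r(x_i,y_i),\qquad
\phi_r(a,b):=\frac1r\Big[a_+^rb_+^r+|a_-|^r+|b_-|^r\Big],
\end{equation}
where $a_+:=\max\{a,0\}$ and $a_-:=\min\{a,0\}$. The zeros of $f_r$ are the solutions to the LCP. They solve \eqref{model} by the Newton hard-thresholding pursuit (\NHTP) of \cite{ZXQ}.

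Their main result \cite[Theorem 5.2]{ZSPL} assumes that $M$ is positive semidefinite, that its principal minors of order at most $s$ are positive, and that $f_r(x^0)\le f_r(0)$. It states that, for suitable parameters, the iterates are bounded and their accumulation points are stationary and locally optimal. If the restricted Hessians at an accumulation point are invertible, it adds that the whole sequence converges and the Newton direction is eventually accepted. No rate is given.

These assumptions exclude bimatrix games, the first application named in \cite{ZSPL}. There $q$ has all entries $-1$, and $M$ has two zero diagonal blocks and two positive off-diagonal blocks. Neither condition on $M$ holds. The level set $\{x\in S:f_r(x)\le f_r(0)\}$ contains the nonnegative coordinate axes, and the generalized Hessian of $f_2$ is unbounded along them. Moreover, for $r>2$ the invertibility assumption fails at every solution to every LCP \cite[Remark 5.3]{ZSPL}. We prove that \NHTP\ converges without any of these assumptions.

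\subsection{Earlier convergence results}
The analysis of \NHTP\ in \cite{ZXQ} uses a uniform bound on the restricted Hessians, and its quadratic rate requires restricted strong convexity near the limit. The quadratic rates of the later pursuit methods in \cite{Z22,CHLY} also rest on forms of strong convexity. The Kurdyka--{\L}ojasiewicz inequality \cite{K98} removes the need for convexity in proving that a descent sequence converges \cite{AMA,AB,ABS}. It has been applied to subspace Newton methods in \cite{WPY} and, recently, in \cite{XTY}. This approach starts from a bounded sequence. For merit functions of the LCP, boundedness is usually deduced from coercivity, which restricts the class of $M$ \cite{T96}.

Two lines of work dispense with coercivity and have guided ours. Josz \cite{J23} showed that the gradient method with small steps on a smooth definable function has uniformly bounded length, provided the continuous gradient trajectories are bounded. Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{M96} showed that successive projections onto finitely many hyperplanes or affine subspaces stay bounded; see also \cite{BT}. The gradient of $f_r$ is a weighted sum of residuals of $2n$ hyperplanes, which suggests a similar behaviour. Neither result covers Newton directions or changes of support.

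\subsection{Contributions}
\begin{itemize}
\item[i)] For all $M$, $q$, $r$, $s$ and $x^0\in S$, \NHTP\ with a small thresholding parameter generates a sequence of finite length. It converges to a stationary point at a polynomial rate or faster, see Theorem \ref{main}. The main tool is a gradient inequality that holds on unbounded sets, with a slope adapted to both the Hessian and the thresholding, see Theorem \ref{loj}.
\item[ii)] We determine the rate when the limit solves the LCP, see Theorem \ref{rates}. The sharp general order is $k^{-1/(2r-2)}$. At a nondegenerate solution the order is exactly $k^{-1/(r-2)}$ for $r>2$, unless the method terminates. For $r=2$ the rate there is linear, and it is quadratic if one principal submatrix of $M$ is nonsingular and the tolerance in the Newton test is small.
\item[iii)] We give conditions under which the limit solves the sparse LCP, including a dimension-free guarantee for diagonally dominant Z-matrices, see Theorem \ref{recover}. The local optimality asserted in \cite{ZSPL} can fail even for positive definite $M$, see Example \ref{ex}. Theorem \ref{stat} gives valid substitutes.
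\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} collects derivatives and facts on definable functions. Section \ref{sec:va} contains the gradient inequalities, and Section \ref{sec:slcp} studies stationary points. The convergence theorems are in Section \ref{sec:nhtp}, followed by a conclusion. Proofs are given in the appendix.

\subsection{Notation}
We write $f:=f_r$. The norm $\|\cdot\|$ is Euclidean or spectral, and $e$ is the vector of ones. The product $\circ$, powers, minima and the parts $x_\pm$ are taken entrywise. The support of $x$ is $\supp(x)$, and $x_{(s)}$ is the $s$th largest entry of $|x|$. For index sets $T$ and $J$, $x_T$ is a subvector, $H_{TJ}$ is a submatrix and $\nabla_Tf:=(\nabla f)_T$. Finally, let
\[
\ell(x):=\begin{bmatrix}x\\ y\end{bmatrix}\in\R^{2n},\qquad
A:=\begin{bmatrix}I_n\\ M\end{bmatrix},
\]
and let $A_j$ be the $j$th row of $A$.

\section{Preliminaries}\label{sec:pre}

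We first rewrite the derivatives computed in \cite[Lemma 3.1, 1)--3)]{ZSPL}. The gradient is locally Lipschitz and equals
\[
\nabla f(x)=A^\top\lambda,\qquad
\lambda:=\begin{bmatrix}\lambda'\\ \lambda''\end{bmatrix}
:=\begin{bmatrix}x_+^{r-1}\circ y_+^r-|x_-|^{r-1}\\ x_+^r\circ y_+^{r-1}-|y_-|^{r-1}\end{bmatrix}.
\]
The products $\pi_j:=\lambda_j\ell_j$ satisfy
\begin{equation}\label{pi}
\pi=\begin{bmatrix}x_+^r\circ y_+^r+|x_-|^r\\ x_+^r\circ y_+^r+|y_-|^r\end{bmatrix},
\qquad 0\le\pi_j\le rf(x),\qquad \sum_j\pi_j\le2rf(x).
\end{equation}
Let $\Xi(a,b):=\{a^{r-2}b_+^r\}$ for $a>0$ and $\Xi(a,b):=\{|a|^{r-2}\}$ for $a<0$. Let $\Xi(0,b)$ be $\{0\}$ if $r>2$, and the closed interval between $1$ and $b_+^2$ if $r=2$. Denote by $\cH(x)$ the set of matrices
\[
H=P+E,\qquad P:=(r-1)A^\top\Diag(w)A,\qquad E:=r(DM+M^\top D),
\]
where $D:=\Diag(x_+^{r-1}\circ y_+^{r-1})$, $w_i\in\Xi(x_i,y_i)$ and $w_{n+i}\in\Xi(y_i,x_i)$. For $r>2$, $\cH(x)=\{\nabla^2f(x)\}$. For $r=2$, $\cH(x)$ contains the generalized Hessian. The map $\cH$ is locally bounded and has a closed graph, and
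\begin{equation}\label{PE}
P\succeq0,\qquad w_j\ell_j=\lambda_j,\qquad \|E\|\le2r\|M\|\,(rf(x))^{1-1/r}.
\end{equation}
Thus only the semidefinite part $P$ can be unbounded on a level set.

\begin{proposition}\label{taylor}
Let $\varrho:=r-1$ if $2<r<3$, and $\varrho:=2$ otherwise. Fix $x^*$. As $h:=x-x^*\to0$, uniformly in $H\in\cH(x)$,
\begin{align*}
\nabla f(x)-\nabla f(x^*)&=Hh+O(\|h\|^\varrho),\\
f(x)-f(x^*)&=\tfrac12\ip{\nabla f(x)+\nabla f(x^*)}{h}+o(\|h\|^2).
\end{align*}
\end{proposition}

We call a set or function \emph{definable} if it is definable in the real field expanded by the power functions $t\mapsto t^p$, $t>0$, $p\in\R$. This class is closed under first-order definitions and contains $f$, $\nabla f$ and the graph of $\cH$. For rational $r$, the reader may substitute ``semialgebraic''. We quote the following facts.

\begin{proposition}[\cite{Mi94,DM}]\label{omin}
\leavevmode
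\begin{itemize}
\item[1)] A definable set has finitely many connected components.
\item[2)] A definable family of nonempty sets $X_t$ has a definable selection $x(t)\in X_t$.
\item[3)] A definable function $\psi:(0,\epsilon)\to\R$ is monotone and continuously differentiable near $0$. Either it vanishes near $0$, or $\psi(t)/t^p$ has a finite nonzero limit as $t\downarrow0$ for some $p\in\R$.
\end{itemize}
\end{proposition}

In the second case of 3), the definable function $t\dot\psi/\psi$ has a limit, which equals $p$ by l'H\^opital's rule. Hence, for some $\delta>0$ and as $t\downarrow0$,
\begin{equation}\label{growth}
\dot\psi=O(|\psi|/t),\qquad \psi=O(t^\delta)\ \text{ if }\psi\to0,\qquad
\dot\psi=O(t^{\delta-1})\ \text{ if $\psi$ is bounded}.
\end{equation}
The third estimate follows by applying the first two to $\psi-\psi(0+)$. We close the section with three classes of matrices.

\begin{definition}[\cite{CPS,ZSPL}]
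The matrix $M$ is
\begin{itemize}
\item[1)] a P$_s$-matrix if every principal minor of order at most $s$ is positive;
\item[2)] a Z-matrix if $M_{ij}\le0$ whenever $i\ne j$;
\item[3)] row sufficient if $v\circ(M^\top v)\le0$ implies $v\circ(M^\top v)=0$.
\end{itemize}
\end{definition}
Positive semidefinite matrices and P-matrices (that is, P$_n$-matrices) are row sufficient.

\section{Variational analysis}\label{sec:va}

Nothing is assumed about $M$ or $q$ in this section.

\subsection{A gradient inequality on unbounded sets}
Define a set of test directions and the corresponding slope by
\begin{align*}
U(x)&:=\big\{u\in\R^n:\ |A_ju|\le\min\{1,|\ell_j|^{3/4}\},\ \ \sqrt{\pi_j}\,|A_ju|\le|\ell_j|\ \text{ for all }j\big\},\\
\chi(x)&:=\max_{u\in U(x)}\ip{\nabla f(x)}{u}\ \ge0 .
\end{align*}
By \eqref{PE}, $w_j(A_ju)^2\le1$ for $u\in U(x)$. So every $u\in U(x)$ and every $P+E\in\cH(x)$ satisfy
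\begin{equation}\label{U}
|u_i|\le\min\{1,|x_i|^{3/4}\}\quad(1\le i\le n),\qquad \ip{u}{Pu}\le2n(r-1).
\end{equation}
The first bound makes $u$ small on the entries that thresholding deletes. The second will control the Newton direction, however large the Hessian is.

\begin{theorem}\label{loj}
Let $c\in\R$.
\begin{itemize}
\item[1)] There are $\epsilon\in(0,1)$ and $\theta\in(1/2,1)$ such that $\chi(x)\ge(f(x)-c)^\theta$ for all $x\in\R^n$ with $c\le f(x)\le c+\epsilon$.
\item[2)] For each closed ball $B$ there are $\epsilon\in(0,1)$ and $\theta\in(1/2,1)$ such that $\chi(x)\ge(c-f(x))^\theta$ for all $x\in B$ with $c-\epsilon\le f(x)\le c$.
\end{itemize}
\end{theorem}

Since 1) holds on all of $\R^n$, it can be used to prove boundedness. For $K\ge1$, call $x^0,\dots,x^m$ a \emph{$K$-path} if, with $\xi_k:=\|x^{k+1}-x^k\|$,
\begin{equation}\label{path}
\xi_k\max\{\xi_k,\chi(x^k)\}\le K\big(f(x^k)-f(x^{k+1})\big),\qquad 0\le k<m .
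\end{equation}

\begin{theorem}\label{length}
For each $x^0\in\R^n$ and $K\ge1$ there is $\Lambda<\infty$ such that every $K$-path starting at $x^0$ has length $\sum_k\xi_k\le\Lambda$.
\end{theorem}

\subsection{An explicit inequality at level zero}
Let $\tau(x):=\|\min\{x,y\}\|_\infty$ be the natural residual. Considering the two possible signs of $\min\{x_i,y_i\}$ gives
\begin{equation}\label{tau}
\tau(x)\le\max\big\{(rf(x))^{1/(2r)},\,(rf(x))^{1/r}\big\}.
\end{equation}
The next result yields explicit exponents, also at solutions that are not isolated.

\begin{lemma}\label{zero}
There are $\tau_0,c_0>0$ such that $\tau(x)\,\|\nabla_{\supp(x)}f(x)\|\ge c_0f(x)$ whenever $\tau(x)\le\tau_0$.
\end{lemma}

\section{Sparse LCP}\label{sec:slcp}

\subsection{Optimality conditions}
As in \cite{ZSPL}, $x\in S$ is a \emph{stationary point} of \eqref{model} if $\nabla_{\supp(x)}f(x)=0$ and, in case $\|x\|_0<s$, also $\nabla f(x)=0$. For $\eta>0$, a point $x\in S$ is \emph{$\eta$-stationary} \cite{BE} if
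\begin{equation}\label{etastat}
\nabla_{\supp(x)}f(x)=0,\qquad \eta\|\nabla f(x)\|_\infty\le x_{(s)} .
\end{equation}
Such a point is stationary. In \cite{ZSPL}, local optimality of stationary points is deduced from the assertion that $f$ is convex for positive semidefinite $M$. Both statements can fail.

\begin{example}\label{ex}
Let $r=s=2$ and
\[
M=\begin{bmatrix}5&2&3\\2&1&1\\3&1&3\end{bmatrix},\qquad
q=-\begin{bmatrix}6\\3\\6\end{bmatrix},\qquad
x=\begin{bmatrix}1\\1\\0\end{bmatrix},\qquad
h=\begin{bmatrix}1\\-3\\0\end{bmatrix}.
\]
The leading principal minors are $5,1,1$, so $M\succ0$. The sparse LCP has the solution $(0,3/2,3/2)^\top$. At $x$ we have $y=(1,0,-2)^\top$, $f(x)=5/2<f(0)$ and $\nabla f(x)=(0,0,-3)^\top$. Thus $x$ is stationary. However, $Mh=(-1,-1,0)^\top$, and
\[
f(x+th)=\tfrac12\big[(1-t^2)^2+t^2+4\big]=\tfrac12\big[5-t^2+t^4\big]<f(x),\qquad 0<t\le1/3 .
\]
So $x$ is not a local minimizer and $f$ is not convex. \NHTP\ (Section \ref{sec:nhtp}) started at $x$ stays there for every $\eta<1/3$. This covers the parameters prescribed in \cite[Remark 5.3]{ZSPL}.
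\end{example}

The following statements need no convexity of $f$. The sign arguments behind 2) are adapted from \cite{KYF} and \cite[Theorem 4.5]{ZSPL}. The LCP is called \emph{feasible} if $\ell(z)\ge0$ for some $z$.

\begin{theorem}\label{stat}
Let $x$ be a stationary point of \eqref{model}.
\begin{itemize}
\item[1)] If $x_+\circ y_+=0$, then $x$ is a local minimizer of \eqref{model}. If also $\nabla f(x)=0$, then $x$ minimizes $f$ over $\R^n$, and it solves the LCP whenever the LCP is feasible.
\item[2)] The equality $x_+\circ y_+=0$ holds if $M$ is row sufficient and $\nabla f(x)=0$. It also holds if $M$ is both a Z-matrix and a P$_s$-matrix.
\end{itemize}
\end{theorem}

\subsection{Regular points}
For a stationary point $x^*$, put $T_*:=\supp(x^*)$ and $y^*:=Mx^*+q$. We call $x^*$ \emph{regular} if $H_{TT}\succ0$ for all $H\in\cH(x^*)$ and all $T\supseteq T_*$ with $|T|=s$. A solution $x^*$ to the sparse LCP is \emph{nondegenerate} if $\|x^*\|_0=s$ or $x^*+y^*>0$.

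\begin{lemma}\label{reg}
\leavevmode
\begin{itemize}
\item[1)] There are finitely many regular points. Hence there is $\bar\gamma\in(0,1]$, depending only on $M,q,r,s$, such that all the matrices $H_{TT}$ above, at all regular points, satisfy $H_{TT}\succeq3\bar\gamma I_s$.
\item[2)] If $r=2$, a nondegenerate solution with $M_{T_*T_*}$ nonsingular is regular.
\end{itemize}
\end{lemma}

\section{Newton hard-thresholding pursuit}\label{sec:nhtp}

\subsection{Framework of \NHTP}
We study \cite[Algorithm 5.1]{ZSPL}, run without a stopping test. Its parameters are $\eta,\gamma>0$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. Given $x=x^k\in S$ and $g:=\nabla f(x)$, one iteration is as follows.
\begin{itemize}
\item[(a)] \emph{Support.} Let $T=T_k$ consist of the indices of $s$ largest entries of $|x-\eta g|$.
\item[(b)] \emph{Direction.} Put $d_{T^c}:=-x_{T^c}$ and pick $H\in\cH(x)$. Compute $d_T$ from the Newton equation $(Hd)_T=-g_T$, and accept it if
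\begin{equation}\label{test}
\ip{g_T}{d_T}\le-\gamma\|d\|^2+\|x_{T^c}\|^2/(4\eta).
\end{equation}
If the equation has no solution or the test fails, put $d_T:=-g_T$.
\item[(c)] \emph{Step size.} Let $x(\alpha)$ equal $x_T+\alpha d_T$ on $T$ and zero elsewhere. Set $x^{k+1}:=x(\alpha_k)$, where $\alpha_k$ is the first $\alpha$ among $1,\beta,\beta^2,\dots$ with $f(x(\alpha))\le f(x)+\sigma\alpha\ip{g}{d}$.
\end{itemize}
Our results hold for every way of making the choices left open here.

\subsection{Convergence analysis}
Put $f_0:=f(x^0)$, $\gamma_0:=\min\{\gamma,1\}$ and
\begin{equation}\label{K}
C_0:=1+2r\|M\|(rf_0)^{1-1/r},\qquad K:=15C_0\sqrt{nr}/(\sigma\gamma_0).
\end{equation}
We call $L\ge1$ a \emph{local bound} at $x$ if
\begin{itemize}
\item $\|\nabla f(x)\|\le L$, and $\|P\|,\|H\|\le L$ for all $H=P+E\in\cH(x)$;
\item $\nabla f$ is $L$-Lipschitz on the closed ball with centre $x$ and radius $2\|\nabla f(x)\|/\gamma_0$.
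\end{itemize}
The points of a bounded set have a common local bound. Let
\[
\bar\eta(L):=\frac{\beta^2\gamma_0^2}{64L^3}.
\]

\begin{lemma}\label{step}
Let $x^k\in S$ satisfy $f(x^k)\le f_0$, let $L$ be a local bound at $x^k$, and let $\eta\le\bar\eta(L)$. Then the line search ends with $\alpha_k\ge\beta\gamma_0/(4L)$, and the step satisfies \eqref{path} with $K$ from \eqref{K}.
\end{lemma}

The constant $K$ depends on neither $L$ nor $\eta$. We can therefore bound the length of the sequence first and choose $L$ and $\eta$ afterwards. This gives our main result.

\begin{theorem}\label{main}
Let $M\in\R^{n\times n}$, $q\in\R^n$, $r\ge2$, $1\le s\le n$, $x^0\in S$, $\gamma>0$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$ be arbitrary. Take $\Lambda$ from Theorem \ref{length}, with $K$ as in \eqref{K}. Let $L$ be a common local bound on
\[
\Omega:=\{x\in S:\ f(x)\le f_0,\ \|x-x^0\|\le\Lambda\}.
\]
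For every $\eta\in(0,\bar\eta(L)]$, \NHTP\ is well defined and has the following properties.
\begin{itemize}
\item[1)] The values $f(x^k)$ do not increase, and $\sum_{k\ge0}\|x^{k+1}-x^k\|\le\Lambda$.
\item[2)] The whole sequence converges to an $\eta$-stationary point $x^*$, and $\|x^k-x^*\|=O(k^{-\nu})$ for some $\nu>0$.
\item[3)] If $\gamma\le\bar\gamma$ and $x^*$ is regular, then for all large $k$ the Newton direction is accepted, $\alpha_k=1$, and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^\varrho)$. In particular, the rate is Q-quadratic for $r=2$ and for $r\ge3$.
\end{itemize}
\end{theorem}

When the limit is a solution, the exponent $\nu$ can be identified.

\begin{theorem}\label{rates}
In Theorem \ref{main}, suppose that $x^*$ solves the sparse LCP.
\begin{itemize}
\item[1)] Always $\|x^k-x^*\|=O(k^{-1/(2r-2)})$. For each $r\ge2$ this order is attained by some instance.
\item[2)] If $r>2$ and $x^*$ is nondegenerate, then either $x^k=x^*$ for all large $k$, or $\|x^k-x^*\|=\Theta(k^{-1/(r-2)})$.
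\item[3)] If $r=2$ and $x^*$ is nondegenerate, the convergence is R-linear. It is Q-quadratic if, in addition, $M_{T_*T_*}$ is nonsingular and $\gamma\le\bar\gamma$.
\end{itemize}
\end{theorem}

Our last theorem gives conditions under which the limit is a solution.

\begin{theorem}\label{recover}
In Theorem \ref{main}, $x^*$ solves the sparse LCP in each of the following cases.
\begin{itemize}
\item[1)] Some iterate has $f(x^k)\le\epsilon_0$, where $\epsilon_0>0$ depends only on $M,q,r$.
\item[2)] $M$ is row sufficient, the LCP is feasible, and either $\|x^*\|_0<s$ or $s=n$.
\item[3)] $r=2$, $M$ is a Z-matrix with $Me\ge\mu e$ and $M^\top e\ge\mu e$ for some $\mu>0$, and
\[
s>\frac{\kappa^4}{4\eta^2}\,\|\bar x\|_0,\qquad \kappa:=\frac{1+\|M\|}{\mu},
\]
where $\bar x$ is the unique solution to the LCP.
\end{itemize}
In case 3), $L$ can be chosen to depend only on $\mu$, $\|M\|$, $\|q\|_\infty$, $f_0$ and $\gamma$. The admissible range of $\eta$ then involves neither $n$ nor $s$.
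\end{theorem}

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item[i)] Parts 1) and 2) of Theorem \ref{main} give the boundedness, stationarity and whole-sequence convergence of \cite[Theorem 5.2]{ZSPL} with none of its assumptions on $M$, $f(x^0)$ or the Hessian. Part 3) asks for positive definite rather than invertible restricted Hessians. The two conditions would coincide if $f$ were convex. For $r=2$ and a P$_s$-matrix, regularity is automatic at nondegenerate solutions by Lemma \ref{reg}.
\item[ii)] The constant $\Lambda$ is not explicit, but one need not know it. Let $L(x)$ be any locally bounded formula for a local bound. At step $k$ use $\eta_k:=\bar\eta(L_k)$, where $L_k:=\lceil\max_{i\le k}L(x^i)\rceil$. By Lemma \ref{step} and Theorem \ref{length}, the length is still at most $\Lambda$. So $L_k$ and $\eta_k$ are eventually constant, and the proof of Theorem \ref{main} applies to the tail of the sequence.
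\item[iii)] Theorem \ref{rates} gives a theoretical reason for the advantage of $r=2$ reported in \cite[Section 6.2]{ZSPL}.
\item[iv)] Overestimating the sparsity, as in Theorem \ref{recover} 3), is a known device for restricted strongly convex objectives \cite{JTK,LB}. Here the Z-property and an error bound of Pang \cite{P87} replace that convexity. We have not tried to optimize the factor.
\end{itemize}
\end{remark}

\section{Conclusion}
With a small thresholding parameter, \NHTP\ applied to $f_r$ converges for every LCP. The sign condition $\lambda_j\ell_j\ge0$ takes over the role that bounded level sets played before. The matrix class matters only for the quality of the limit and the speed of convergence. Example \ref{ex} shows that positive definiteness alone does not make the limit a solution. An explicit bound on $\Lambda$, and recovery guarantees with $s\ll n$ beyond Z-matrices, are not obtained here.

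\appendix
\section{Proofs of the results in Sections \ref{sec:pre}--\ref{sec:nhtp}}

\subsection{Proof of Proposition \ref{taylor}}
For $r>2$ the Hessian is locally H\"older continuous with exponent $\varrho-1$, and both claims follow from Taylor's formula.

For $r=2$, by the chain rule it suffices to treat $\phi_2$ as $(a,b)\to(a^*,b^*)$, with $H$ replaced by
\[
\begin{bmatrix}w'&2a_+b_+\\2a_+b_+&w''\end{bmatrix},\qquad w'\in\Xi(a,b),\quad w''\in\Xi(b,a).
\]
On each closed quadrant, $\phi_2$ and $\nabla\phi_2$ agree with a polynomial and its gradient. For $(a,b)$ near $(a^*,b^*)$, every closed quadrant containing $(a,b)$ also contains $(a^*,b^*)$. Both formulas hold for the polynomials of these quadrants. Each row of the displayed matrix is a convex combination of the corresponding rows of their Hessians at $(a,b)$. The claims follow. \qed

\subsection{Proof of Theorem \ref{loj}}
As in \cite{K98}, we work along a curve of nearly minimal slope. Here the curve may be unbounded, and we separate its bounded and divergent parts.

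\emph{Reduction to a curve.} Let $(\varsigma,X):=(1,\R^n)$ in case 1) and $(\varsigma,X):=(-1,B)$ in case 2). Put $X_t:=\{x\in X:f(x)=c+\varsigma t\}$ for $t>0$. The claim is trivial at points with $f(x)=c$. By Proposition \ref{omin} 1), $X_t$ is either empty for all small $t$, and we are done, or nonempty for all small $t$. In the latter case, as $\chi$ is definable, there is a definable curve with
\[
x(t)\in X_t,\qquad \chi(x(t))\le\inf_{X_t}\chi+t .
\]
It suffices to find $c_1>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{goal}
\chi(x(t))\ge c_1t^{1-\delta}\quad\text{for all small }t>0 .
\end{equation}
Indeed, for any $\theta\in(\max\{1-\delta,1/2\},1)$ we then have $\inf_{X_t}\chi\ge c_1t^{1-\delta}-t\ge t^\theta$ for small $t$.

\emph{Splitting the curve.} Below, $\ell$, $\lambda$, $\pi$ and $g:=\nabla f$ are evaluated at $x(t)$, and $t$ is small. Each $\ell_j$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Let $I_0$ and $I_\infty$ collect the indices with zero and infinite limit, respectively. By \eqref{pi}, all $\pi_j$ are bounded. For $j\notin I_0$, $|\ell_j|$ is bounded away from zero, so $\lambda_j=\pi_j/\ell_j$ is bounded. Write
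\[
x(t)=p(t)+z(t),\qquad p(t)\in V^\perp,\qquad z(t)\in V:=\{z:A_jz=0\text{ for all }j\notin I_\infty\}.
\]
The linear map $p\mapsto(A_jp)_{j\notin I_\infty}$ is injective on $V^\perp$, and $A_jp(t)=A_jx(t)$ converges for $j\notin I_\infty$. Hence $p(t)$ converges to some $p_0$, and
\[
\ell_j=A_j(p(t)-p_0)\qquad\text{for }j\in I_0 .
\]
Each $\pi_j$ has a finite limit, and we distinguish two cases.

\emph{Case A: $\pi_j$ has a positive limit for some $j\in I_0$.} Put $v:=p(t)-p_0$, so $v\to0$. For $j\in I_0$ we have $A_jv=\ell_j\to0$. For $j\notin I_0$ we have $A_jv\to0$ while $|\ell_j|$ stays away from zero. As $\pi$ is bounded, a fixed positive multiple of $v$ lies in $U(x(t))$. Moreover,
\[
\ip{g}{v}=\sum_j\lambda_jA_jv=\sum_{j\in I_0}\pi_j+o(1)
\]
has a positive limit. This gives \eqref{goal} with $\delta=1$.

\emph{Case B: $\pi_j\to0$ for all $j\in I_0$.} Differentiating $f(x(t))=c+\varsigma t$ gives
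\[
\varsigma=\ip{g}{\dot p}+\sum_{j\in I_\infty}\lambda_jA_j\dot z .
\]
If $\varsigma=-1$, the curve is bounded and $I_\infty=\emptyset$. Suppose $\varsigma=1$ and $j\in I_\infty$. The function $A_jz=\ell_j+O(1)$ is monotone near $0$ and has the same infinite limit as $\ell_j$ when $t\downarrow0$. Hence $\ell_jA_j\dot z\le0$. Since $\lambda_j\ell_j\ge0$ and $\ell_j\neq0$, we get $\lambda_jA_j\dot z\le0$. For both signs, therefore,
\begin{equation}\label{one}
\ip{g}{\varsigma\dot p}\ge1 .
\end{equation}
By \eqref{growth} there is $\delta\in(0,1]$ such that $\|\dot p\|=O(t^{\delta-1})$ and, for $j\in I_0$, both $|\ell_j|^{1/4}$ and $\sqrt{\pi_j}$ are $O(t^\delta)$. For $j\in I_0$ we also have $A_j\dot p=\dot\ell_j=O(|\ell_j|/t)$. It follows that, for $j\in I_0$,
\[
|A_j\dot p|=O(t^{\delta-1})\min\{1,|\ell_j|^{3/4}\},\qquad
\sqrt{\pi_j}\,|A_j\dot p|=O(t^{\delta-1})\,|\ell_j| .
\]
The same bounds hold for $j\notin I_0$, because there $|\ell_j|$ stays away from zero and $\pi_j$ is bounded. So $c_1t^{1-\delta}\varsigma\dot p\in U(x(t))$ for some $c_1>0$, and \eqref{one} gives \eqref{goal}. \qed

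\subsection{Proof of Theorem \ref{length}}
The idea of propagating a supremum of lengths through the levels of $f$ comes from \cite{J23}. Write $f_k:=f(x^k)$. Along a $K$-path these values do not increase, and every step has $\xi_k\le\sqrt{Kf_0}$.

Let $\Lambda(c)$ be the supremum of the lengths of the $K$-paths from $x^0$ with last value at least $c$, and zero if there is none. This function is non-increasing and vanishes for $c\ge f_0$. As $f\ge0$, we must show $\Lambda(0)<\infty$. Suppose not, and put
\[
c:=\inf\{c'\in\R:\Lambda(c')<\infty\}\in[0,f_0].
\]

Take $\epsilon,\theta$ from Theorem \ref{loj} 1). If $c<f_{k+1}\le f_k\le c+\epsilon$, then \eqref{path} and concavity give
\begin{equation}\label{tele}
\xi_k\le K\frac{f_k-f_{k+1}}{(f_k-c)^\theta}\le\frac K{1-\theta}\Big[(f_k-c)^{1-\theta}-(f_{k+1}-c)^{1-\theta}\Big].
\end{equation}
At most one step crosses each of the levels $c+\epsilon$ and $c$. So in any $K$-path from $x^0$, the steps with $f_k>c$ have total length at most
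\[
\Lambda_1:=\Lambda(c+\epsilon)+2\sqrt{Kf_0}+K/(1-\theta)<\infty .
\]

Let $B$ be the closed ball with centre $x^0$ and radius $\Lambda_1+1$. Take $\epsilon',\theta'$ from Theorem \ref{loj} 2), and decrease $\epsilon'$ until $2K(\epsilon')^{1-\theta'}\le1-\theta'$. Consider a $K$-path with last value at least $c-\epsilon'$, and a step with $x^k\in B$ and $t_k:=c-f_k\ge0$. Put $\delta_k:=t_{k+1}-t_k\in[0,1)$. By \eqref{path},
\[
\xi_kt_k^{\theta'}\le K\delta_k,\qquad \xi_k\delta_k^{\theta'}\le\sqrt{K\delta_k}\,\sqrt{\delta_k}\le K\delta_k .
\]
Adding these and using $t_{k+1}^{\theta'}\le t_k^{\theta'}+\delta_k^{\theta'}$ yields $\xi_kt_{k+1}^{\theta'}\le2K\delta_k$. Also $\xi_k=0$ if $\delta_k=0$. Hence
\[
\xi_k\le\frac{2K}{1-\theta'}\Big[t_{k+1}^{1-\theta'}-t_k^{1-\theta'}\Big].
\]
The right-hand sides sum to at most $1$. By induction on $k$, the path stays in $B$ and has length at most $\Lambda_1+1$. Thus $\Lambda(c-\epsilon')<\infty$, contrary to the definition of $c$. \qed

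\subsection{Proof of Lemma \ref{zero}}
There are $\delta>0$ and $C\ge1$ with the following property. If $I\subseteq\{1,\dots,2n\}$ and $\|\ell_I(x)\|_\infty\le\delta$, then some $u$ satisfies
\begin{equation}\label{lin}
(Au)_I=\ell_I(x),\qquad \|Au\|_\infty\le C\|\ell_I(x)\|_\infty .
\end{equation}
Indeed, if the affine map $\ell_I$ has no zero, its norm is bounded away from zero, and a small $\delta$ excludes $I$. Otherwise $\ell_I(x)$ lies in the range of $u\mapsto(Au)_I$, and we apply the pseudoinverse. There are only finitely many sets $I$.

Put $N:=4C$ and $\tau_0:=\delta N^{-2n}$. If $\tau:=\tau(x)$ is zero, then $f(x)=0$. So let $0<\tau\le\tau_0$. One of the $2n+1$ intervals $(\tau N^m,\tau N^{m+1}]$, $0\le m\le2n$, contains none of the numbers $|\ell_j|$. For this $m$, let $I:=\{j:|\ell_j|\le\tau N^m\}$ and take $u$ from \eqref{lin}. Then $|A_ju|\le|\ell_j|/4$ for $j\notin I$.

Each nonzero term $(x_i)_+^r(y_i)_+^r$, $|(x_i)_-|^r$ or $|(y_i)_-|^r$ of $rf(x)$ occurs in some $\pi_j$ with $|\ell_j|\le\tau$. Hence $\sum_{j\in I}\pi_j\ge rf(x)$, and by \eqref{pi},
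\[
\ip{\nabla f(x)}{u}\ge\sum_{j\in I}\pi_j-\frac14\sum_{j\notin I}\pi_j\ge\frac r2f(x)\ge f(x).
\]
If $x_i=0$, then $i\in I$ and $u_i=0$. Also $\|u\|\le\sqrt n\,CN^{2n}\tau$. The claim follows with $c_0:=1/(\sqrt n\,CN^{2n})$. \qed

\subsection{Proof of Theorem \ref{stat}}
1) The function $\psi(z):=\frac1r\sum_j|(\ell_j(z))_-|^r$ is convex, and $\psi\le f$. If $x_+\circ y_+=0$, then $\psi$ and $f$ have the same value and gradient at $x$. Hence
\[
f(z)\ge\psi(z)\ge f(x)+\ip{\nabla f(x)}{z-x}\qquad\text{for all }z\in\R^n .
\]
If $\nabla f(x)=0$, then $x$ is a global minimizer, and a feasible $z$ gives $f(x)\le\psi(z)=0$. Otherwise $\|x\|_0=s$. Then every $z\in S$ near $x$ has the same support as $x$, and the inner product vanishes.

2) Let $\Gamma:=\{i:x_i>0,\ y_i>0\}$. Both $\lambda'$ and $\lambda''$ are positive on $\Gamma$ and nonpositive elsewhere. If $\nabla f(x)=\lambda'+M^\top\lambda''=0$, then $\lambda''\circ(M^\top\lambda'')=-\lambda'\circ\lambda''\le0$. Row sufficiency gives $\lambda'\circ\lambda''=0$, so $\Gamma=\emptyset$.

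Now let $M$ be a Z-matrix and a P$_s$-matrix, and suppose $\Gamma\ne\emptyset$. Since $\Gamma\subseteq\supp(x)$, we have $\nabla_\Gamma f(x)=0$, and so
\[
(M_{\Gamma\Gamma})^\top\lambda''_\Gamma=-\lambda'_\Gamma-(M_{\Gamma^c\Gamma})^\top\lambda''_{\Gamma^c}<0 .
\]
But $(M_{\Gamma\Gamma})^\top$ is a P-matrix, and a P-matrix cannot map a positive vector to a negative one \cite[Theorem 3.3.4]{CPS}. \qed

\subsection{Proof of Lemma \ref{reg}}
1) Suppose stationary points $z^m\ne x^*$ converge to a regular point $x^*$. Along a subsequence there is one set $T$ with $|T|=s$, $\supp(z^m)\subseteq T$ and $\nabla_Tf(z^m)=0$. Then $T_*\subseteq T$ and $\nabla_Tf(x^*)=0$. For $H^m\in\cH(z^m)$, Proposition \ref{taylor} gives
\[
H^m_{TT}(z^m-x^*)_T=o(\|z^m-x^*\|).
\]
This is impossible, because $\{H^m\}$ is bounded and its accumulation points lie in $\cH(x^*)$. So the set of regular points is discrete. It is also definable, hence finite by Proposition \ref{omin} 1). As each $\cH(x^*)$ is compact, $\bar\gamma$ exists.

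2) At a solution $E=0$, so $\ip{h}{Hh}=\sum_jw_j(A_jh)^2\ge0$. Suppose this vanishes and $\supp(h)\subseteq T$. For $i\in T\setminus T_*$, nondegeneracy gives $y_i^*>0$, so $w_i>0$ and $h_i=0$. For $i\in T_*$ we have $w_{n+i}>0$, so $(Mh)_i=0$. Thus $M_{T_*T_*}h_{T_*}=0$, and $h=0$. \qed

\subsection{Proof of Lemma \ref{step}}
Steps 1 and 2 follow the pattern of \cite{ZXQ}, with local constants. Step 3 gives the estimate that is independent of $L$. Write $x:=x^k$, $J:=\supp(x)\setminus T$ and $\Delta:=-\ip{g}{d}$. Then $d_J=-x_J$, and $d$ vanishes outside $T\cup J$. Note that $\eta L^2/\gamma_0\le1/64$.

\emph{Step 1: descent.} We have $|T\setminus\supp(x)|\ge|J|$, so the choice of $T$ gives $\|x_J-\eta g_J\|\le\eta\|g_T\|$. Hence
\begin{equation}\label{drop}
\|x_J\|\le2L\eta,\qquad \ip{g_J}{x_J}\ge\frac{\|x_J\|^2}{2\eta}+\frac\eta2\|g_J\|^2-\frac\eta2\|g_T\|^2 .
\end{equation}
Both kinds of direction satisfy $\|g_T\|\le L\|d\|$. Both also satisfy \eqref{test} with $\gamma_0$ in place of $\gamma$; for the gradient direction this uses $\eta\le1/4$. Since $\Delta=-\ip{g_T}{d_T}+\ip{g_J}{x_J}$, we obtain
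\begin{equation}\label{Delta}
\Delta\ge\frac{\gamma_0}2\|d\|^2+\frac{\|x_J\|^2}{4\eta}+\frac\eta2\|g_J\|^2 .
\end{equation}
Together with $\Delta\le\|g\|\|d\|$ and \eqref{drop}, this implies
\begin{equation}\label{dbound}
\|d\|\le2\|g\|/\gamma_0,\qquad -\ip{g_J}{x_J}\le\eta L^2\Delta/\gamma_0 .
\end{equation}

\emph{Step 2: line search.} For $\alpha\in(0,1]$ we have $\|x(\alpha)-x\|\le\|d\|\le2\|g\|/\gamma_0$. The Lipschitz bound therefore applies and gives
\begin{align*}
f(x(\alpha))-f(x)&\le-\alpha\Delta-(1-\alpha)\ip{g_J}{x_J}+\frac L2\big(\alpha^2\|d_T\|^2+\|x_J\|^2\big)\\
&\le-\Delta\Big(\alpha-\frac{L\alpha^2}{\gamma_0}-\frac{3L^2\eta}{\gamma_0}\Big).
\end{align*}
Let $\underline\alpha:=\beta\gamma_0/(4L)$. Then $3L^2\eta/\gamma_0\le\underline\alpha/4$. So the last bracket is at least $\alpha/2\ge\sigma\alpha$ for $\alpha\in[\underline\alpha,\underline\alpha/\beta]$. This interval contains a trial step size, and hence $\alpha_k\ge\underline\alpha$. Since $2\sqrt\eta\le\underline\alpha$, \eqref{Delta} gives
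\begin{equation}\label{xi}
\xi_k\le\alpha_k\sqrt{2\Delta/\gamma_0}+2\sqrt{\eta\Delta}\le3\alpha_k\sqrt{\Delta/\gamma_0},
\qquad f(x^k)-f(x^{k+1})\ge\sigma\alpha_k\Delta .
\end{equation}

\emph{Step 3: the slope.} Let $u\in U(x)$. By \eqref{U} and \eqref{drop}, $u$ vanishes outside $T\cup J$, $\|u\|\le\sqrt n$ and $\|u_J\|\le\sqrt n(2L\eta)^{3/4}$. By \eqref{Delta}, $\|g_J\|\le\sqrt{2\Delta/\eta}$, so
\[
\ip{g_J}{u_J}\le\sqrt{n\Delta}\,(32L^3\eta)^{1/4}\le\sqrt{n\Delta}.
\]
For the gradient direction, $\ip{g_T}{u_T}\le\sqrt n\,\|d\|\le\sqrt{2n\Delta/\gamma_0}$.

For the Newton direction, let $H=P+E$ be the matrix used, and write $\|z\|_P:=\ip{z}{Pz}^{1/2}$. Let $v$ equal $u$ on $T$ and zero elsewhere. By \eqref{U},
\[
\|v\|_P\le\|u\|_P+\sqrt L\,\|u_J\|\le\sqrt{2n(r-1)}+\sqrt n\le\sqrt{3nr}.
\]
The Newton equation, \eqref{Delta} and \eqref{dbound} give
\[
\ip{d}{Hd}=\Delta-\ip{g_J}{x_J}-\ip{x_J}{(Hd)_J}
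\le\Delta\Big(1+\frac{\eta L^2}{\gamma_0}+\sqrt{\frac{8\eta L^2}{\gamma_0}}\Big)\le2\Delta .
\]
By \eqref{PE}, $\|E\|\le C_0-1$. So $\|d\|_P^2\le2\Delta+(C_0-1)\|d\|^2\le2C_0\Delta/\gamma_0$, and
\[
\ip{g_T}{u_T}=-\ip{v}{Hd}\le\|v\|_P\|d\|_P+C_0\|v\|\|d\|\le(\sqrt6+1)\,C_0\sqrt{nr\Delta/\gamma_0}.
\]
For both directions we conclude that $\chi(x)\le5C_0\sqrt{nr\Delta/\gamma_0}$. With \eqref{xi}, this yields
\[
\xi_k\max\{\xi_k,\chi(x)\}\le15C_0\sqrt{nr}\,\alpha_k\Delta/\gamma_0\le K\big(f(x^k)-f(x^{k+1})\big),
\]
which is \eqref{path}. \qed

\subsection{Proof of Theorem \ref{main}}
1) Suppose $x^0,\dots,x^k\in S$ form a $K$-path. Then $x^k\in\Omega$ by Theorem \ref{length}. By Lemma \ref{step}, $x^{k+1}\in S$ is defined and extends the $K$-path. Induction and Theorem \ref{length} give the claim.

2) By 1), the sequence converges to some $x^*\in S$. Put $g^*:=\nabla f(x^*)$, and attach the index $k$ to the quantities of the previous proof. By \eqref{xi} and $\alpha_k\ge\underline\alpha$, we have $\Delta_k\to0$. Hence $d^k\to0$ and $g^k_{T_k}\to0$. Let $T$ be any set that equals $T_k$ infinitely often. Passing to the limit along these $k$ gives
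\begin{equation}\label{recur}
\supp(x^*)\subseteq T,\qquad g^*_T=0,\qquad |x_i^*|\ge\eta|g_j^*|\quad(i\in T,\ j\notin T).
\end{equation}
This implies \eqref{etastat}.

For the rate we use the argument of \cite{AB}. Put $\varepsilon_k:=f(x^k)-f(x^*)$ and $G_k:=\|\nabla_{\supp(x^k)}f(x^k)\|$. Since $G_k^2\le L^2\|d^k\|^2+\|g^k_{J_k}\|^2$, the bounds \eqref{Delta} and \eqref{xi} give
\[
\varepsilon_k-\varepsilon_{k+1}\ge c_1\max\{\xi_k,G_k\}^2
\]
with $c_1>0$ independent of $k$. If some $\varepsilon_k$ is zero, the sequence is eventually constant, so assume otherwise. Suppose that, for some $c_2>0$ and $\theta\in[1/2,1)$,
\begin{equation}\label{exp}
G_k\ge c_2\varepsilon_k^\theta\qquad\text{for all large }k .
\end{equation}
Then $c_1c_2\,\xi_k\le(\varepsilon_k-\varepsilon_{k+1})/\varepsilon_k^\theta$. Summing as in \eqref{tele} gives $\|x^k-x^*\|=O(\varepsilon_k^{1-\theta})$. Also $\varepsilon_k-\varepsilon_{k+1}\ge c_1c_2^2\varepsilon_k^{2\theta}$. For $\theta=1/2$ this gives R-linear convergence. For $\theta>1/2$ it gives $\varepsilon_{k+1}^{1-2\theta}-\varepsilon_k^{1-2\theta}\ge(2\theta-1)c_1c_2^2$, and hence
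\begin{equation}\label{poly}
\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).
\end{equation}
Finally, $\chi(x^k)\le\sqrt n\,G_k$ by \eqref{U}. So \eqref{exp} holds for some $\theta\in(1/2,1)$ by Theorem \ref{loj} 1) with $c=f(x^*)$.

3) We adapt the local analysis of semismooth Newton methods \cite{QS,F95}. Let $k$ be large, drop the index $k$, and put $h:=x-x^*$. Both $T=T_k$ and $T_{k-1}$ satisfy \eqref{recur}. As $\supp(h)\subseteq T_{k-1}$, we have $\ip{g^*}{h}=0$.

Since $\cH$ is locally bounded with closed graph, Lemma \ref{reg} gives $H_{TT}\succeq2\gamma I_s$. So the Newton equation has a unique solution, and
\[
-\ip{g_T}{d_T}=\ip{d_T}{(Hd)_T}\ge2\gamma\|d_T\|^2-L\|d_T\|\|x_J\|
\ge\gamma\|d\|^2-\Big(\gamma+\frac{L^2}{4\gamma}\Big)\|x_J\|^2 .
\]
Here $\gamma=\gamma_0$, and the last bracket is at most $1/(4\eta)$. Thus \eqref{test} holds.

The vector $h+d$ is supported in $T$. By Proposition \ref{taylor},
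\[
H_{TT}(h+d)_T=(Hh-g+g^*)_T=O(\|h\|^\varrho),\qquad\text{so}\qquad \|h+d\|=O(\|h\|^\varrho).
\]
It remains to show that $x(1)=x+d$ passes the line search. This is clear if $h=0$, since then $d=0$. Otherwise $\ip{g^*}{h+d}=0$ gives
\[
f(x+d)-f(x^*)=o(\|h\|^2),\qquad \ip{g}{h}=\Delta+\ip{g-g^*}{h+d}=\Delta+o(\|h\|^2).
\]
The second formula of Proposition \ref{taylor} now yields $f(x)-f(x+d)=\Delta/2+o(\|h\|^2)$. By \eqref{Delta}, $\Delta\ge(\gamma_0/2-o(1))\|h\|^2$. Since $\sigma<1/2$, the unit step is accepted for large $k$. \qed

\subsection{Proof of Theorem \ref{rates}}
We use an elementary fact for the lower bounds. If $0<b_k\to0$ and $b_{k+1}\ge b_k-Cb_k^{1+p}$ with $p>0$, then $b_{k+1}^{-p}-b_k^{-p}$ is bounded above. Hence $b_k\ge ck^{-1/p}$ for some $c>0$ and all $k\ge1$.

1) By Lemma \ref{zero} and \eqref{tau}, \eqref{exp} holds with $\theta=1-1/(2r)$. The upper bound follows from \eqref{poly}.

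For sharpness take $n=s=1$, $M=1$, $q=0$ and a small $x^0>0$. Then $f(x)=x^{2r}/r$ for $x>0$. By descent and \eqref{dbound},
\[
x^k\ge x^{k+1}\ge x^k-(4/\gamma_0)(x^k)^{2r-1}>0 .
\]
The limit is the only stationary point, $0$. The fact above, with $p=2r-2$, gives the matching lower bound.

2) Let $x^*$ be nondegenerate, and let $x\in S$ be close to $x^*$. If $x_i>0$ and $y_i>0$, then $\max\{x_i,y_i\}$ is bounded away from zero. Indeed, either $x^*+y^*>0$, or $\|x^*\|_0=s$ and then $i\in\supp(x)=T_*$. Therefore $\tau(x)=O(f(x)^{1/r})$. By Lemma \ref{zero}, \eqref{exp} holds with $\theta=1-1/r$, for every $r\ge2$. For $r>2$, \eqref{poly} gives the upper bound.

Near a solution, $x_+\circ y_+$, $x_-$ and $y_-$ are $O(\|x-x^*\|)$, so $\|\nabla f(x)\|=O(\|x-x^*\|^{r-1})$. With $b_k:=\|x^k-x^*\|$, \eqref{dbound} gives $\xi_k\le Cb_k^{r-1}$. If some $b_k$ is zero, all later ones are. Otherwise the fact above applies with $p=r-2$.

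3) For $r=2$ the exponent found in 2) is $\theta=1/2$, which gives R-linear convergence. The last claim follows from Lemma \ref{reg} 2) and Theorem \ref{main} 3). \qed

\subsection{Proof of Theorem \ref{recover}}
1) By \eqref{tau} there is $\epsilon_0>0$ such that $f(x)\le\epsilon_0$ implies $\tau(x)\le\tau_0$. Lemma \ref{zero} and stationarity then give $f(x^*)=0$.

2) In both cases $\nabla f(x^*)=0$, and Theorem \ref{stat} applies.

3) By Gershgorin's theorem, $(M+M^\top)/2\succeq\mu I_n$. So $M$ is a P-matrix, and the LCP has a unique solution $\bar x$ \cite[Theorem 3.3.7]{CPS}. Write $x:=x^*$, $g:=\nabla f(x)$, $h:=x-\bar x$ and $\bar s:=\|\bar x\|_0$. Since $\kappa\ge1$ and $\eta\le1/64$, we have $s>\bar s$. By Theorem \ref{stat} 2), $x_+\circ y_+=0$. Hence $\lambda=\ell(x)_-$ and
\begin{equation}\label{star}
\ip{g}{h}=\ip{\ell(x)_-}{\ell(x)-\ell(\bar x)}\ge\|\ell(x)_-\|^2=2f(x).
\end{equation}

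The vector $\rho:=\min\{x,y\}$ is nonpositive, so $\|\rho\|^2\le2f(x)$. The pairs $(x-\rho,y-\rho)$ and $(\bar x,M\bar x+q)$ are both nonnegative and complementary. Thus $\ip{h-\rho}{Mh-\rho}\le0$, which gives $\mu\|h\|^2\le(1+\|M\|)\|h\|\|\rho\|$. Consequently,
\begin{equation}\label{eb}
\|h\|^2\le2\kappa^2f(x).
\end{equation}

Take $T$ as in \eqref{recur}, and put $Q:=\supp(\bar x)\setminus T$ and $Q':=T\setminus\supp(\bar x)$. Then $\ip{g}{h}=\ip{g_Q}{h_Q}$. If $Q=\emptyset$, \eqref{star} gives $f(x)=0$. Otherwise $|Q'|=s-\bar s+|Q|\ge|Q|s/\bar s$ and $x_{(s)}\le\|h_{Q'}\|/\sqrt{|Q'|}$. By \eqref{etastat}, \eqref{star} and \eqref{eb},
\[
2f(x)\le\frac{x_{(s)}}\eta\sqrt{|Q|}\,\|h_Q\|
\le\frac1\eta\sqrt{\frac{\bar s}s}\,\|h_Q\|\|h_{Q'}\|
\le\frac1{2\eta}\sqrt{\frac{\bar s}s}\,\|h\|^2
\le\frac{\kappa^2}{2\eta}\sqrt{\frac{\bar s}s}\cdot2f(x).
\]
The last factor in front of $2f(x)$ is less than one, so $f(x)=0$.

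It remains to bound $L$. Let $x$ now be any point with $f(x)\le f_0$, and choose $i$ with $|x_i|=\|x\|_\infty$. If $x_i\le0$, then $\|x\|_\infty\le\tau(x)$. If $x_i>0$, then $y_i\ge\mu x_i-\|q\|_\infty$ and $\min\{x_i,y_i\}\le\tau(x)$. The absolute row sums of $M$ are at most $2\|M\|$ by diagonal dominance. Therefore
\[
\|x\|_\infty\le\max\Big\{\tau(x),\frac{\tau(x)+\|q\|_\infty}\mu\Big\},\qquad
\|y\|_\infty\le2\|M\|\|x\|_\infty+\|q\|_\infty .
\]
By \eqref{tau}, $\|\ell(x)\|_\infty\le R$ for some $R\ge1$ depending only on $\mu$, $\|M\|$, $\|q\|_\infty$ and $f_0$.

Put $C_1:=1+\|M\|\ge\|A\|$. As $w_j\le R^2$, \eqref{pi} gives $\|\lambda\|^2=\sum_jw_j\pi_j\le4R^2f_0$. So $\|\nabla f(x)\|\le G:=2C_1R\sqrt{f_0}$. On the ball with centre $x$ and radius $2G/\gamma_0$ we have $\|\ell\|_\infty\le R':=R+2C_1G/\gamma_0$. On that ball, $\|P\|\le C_1^2R'^2$ and $\|E\|\le4C_1R'^2$. By the mean value theorem, $L:=\max\{G,5C_1^2R'^2\}$ is a local bound at $x$, and it depends only on the stated quantities. \qed

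\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005).
\bibitem{ADW} R. Aharoni, P. Duchet and B. Wajnryb, \emph{Successive projections on hyperplanes}, J. Math. Anal. Appl., 103 (1984).
\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009).
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013).
\bibitem{BT} H. H. Bauschke and T. T. Tung, \emph{On a result by Meshulam}, arXiv:2506.22553.
\bibitem{BE} A. Beck and Y. C. Eldar, \emph{Sparsity constrained nonlinear optimization: optimality conditions and algorithms}, SIAM J. Optim., 23 (2013).
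\bibitem{CHLY} J. Chen, H. Han, Y. Lv and J.-C. Yao, \emph{BGPNP: a non-Euclidean gradient projection Newton pursuit method for sparsity-constrained optimization}, arXiv:2611.33802.
\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996).
\bibitem{F95} F. Facchinei, \emph{Minimization of SC$^1$ functions and the Maratos effect}, Oper. Res. Lett., 17 (1995).
\bibitem{JTK} P. Jain, A. Tewari and P. Kar, \emph{On iterative hard thresholding methods for high-dimensional M-estimation}, Adv. Neural Inf. Process. Syst., 27 (2014).
\bibitem{J23} C. Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, Math. Program., 202 (2023); arXiv:2303.03534.
\bibitem{KYF} C. Kanzow, N. Yamashita and M. Fukushima, \emph{New NCP-functions and their properties}, J. Optim. Theory Appl., 94 (1997).
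\bibitem{K98} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998).
\bibitem{LB} H. Liu and R. F. Barber, \emph{Between hard and soft thresholding: optimal iterative thresholding algorithms}, Inf. Inference, 9 (2020).
\bibitem{M96} R. Meshulam, \emph{On products of projections}, Discrete Math., 154 (1996).
\bibitem{Mi94} C. Miller, \emph{Expansions of the real field with power functions}, Ann. Pure Appl. Logic, 68 (1994).
\bibitem{P87} J.-S. Pang, \emph{A posteriori error bounds for the linearly-constrained variational inequality problem}, Math. Oper. Res., 12 (1987).
\bibitem{QS} L. Qi and J. Sun, \emph{A nonsmooth version of Newton's method}, Math. Program., 58 (1993).
\bibitem{T96} P. Tseng, \emph{Growth behavior of a class of merit functions for the nonlinear complementarity problem}, J. Optim. Theory Appl., 89 (1996).
\bibitem{WPY} Y. Wu, S. Pan and X. Yang, \emph{A regularized Newton method for $\ell_q$-norm composite optimization problems}, arXiv:2203.02957.
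\bibitem{XTY} Z. Xia, M. Tao and G. Yin, \emph{KL-guided support selection and subspace cubic Newton methods for sparse optimization}, arXiv:2611.22940.
\bibitem{Z22} S. Zhou, \emph{Gradient projection Newton pursuit for sparsity constrained optimization}, arXiv:2205.04580.
\bibitem{ZSPL} S. Zhou, M. Shang, L. Pan and M. Li, \emph{Newton hard thresholding pursuit for sparse LCP via a new merit function}, arXiv:2004.02244.
\bibitem{ZXQ} S. Zhou, N. Xiu and H.-D. Qi, \emph{Global and quadratic convergence of Newton hard-thresholding pursuit}, J. Mach. Learn. Res., 22 (2021); arXiv:1901.02763.
\end{thebibliography}

\end{document}
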